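\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mC}{\bm{C}}
\newcommand{\mS}{\bm{S}}
\newcommand{\hmC}{\hat{\bm{C}}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\hlambda}{\hat{\lambda}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\gf}{\nabla_{\vx} f}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\tr}{\operatorname{trace}}

\title{Monte Carlo Eigenvalues for Active Subspaces:\\ A Comparison with Independent Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension of an active subspace is chosen from Monte Carlo estimates of the eigenvalues of the gradient's second moment matrix. Constantine and Gleich gave tail bounds for each estimate when the gradient is bounded. Under the same hypothesis we prove a comparison theorem. Up to a factor of two in probability, the number of estimates beyond a threshold is stochastically dominated by a sum of \emph{independent} Bernoulli variables, one for each true eigenvalue, whose means are essentially scalar Chernoff bounds. We use the theorem to address two questions for a prescribed spectrum and index $k$. (i) How fast does the worst-case error probability of the $k$th estimate decay? We find the exact exponent. (ii) How many gradient samples are needed? We give an explicit formula. When the gradient bound exceeds the root mean square gradient by a universal factor, the formula is optimal up to universal constants and the cost of estimating one scalar mean. For polynomially decaying spectra the dimensional logarithm disappears, and the confidence term for relative error $\varepsilon$ is divided by $1+\varepsilon k$.
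\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of a simulation with many inputs often varies mainly along a few directions. Active subspace methods~\cite{CDW} look for these directions among the eigenvectors of a matrix built from the output's gradient, and they use the eigenvalues to decide how many directions to keep. The matrix is a high-dimensional integral, so it is estimated by random sampling. Each sample may require a forward and an adjoint solve. It therefore matters how many samples are needed before an estimated eigenvalue can be trusted.

Constantine and Gleich~\cite{CG} answered this question with a matrix concentration inequality, and their bound can be sharpened with other inequalities of the same kind. The results have a common form: one scalar tail bound multiplied by a dimension. This form misses two effects. An eigenvalue far from a threshold is much less likely to cross it than a nearby one. Also, the $k$th estimate cannot cross a threshold unless all the estimates in between cross too. If the crossings were independent, their probabilities would multiply. The eigenvalues of a random matrix are strongly dependent, but we show that for the purpose of upper bounds they may be treated as independent.

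Section~\ref{sec:asm} fixes the setting and reviews the known bounds. Section~\ref{sec:comp} states and proves the comparison theorem, derives the error exponent and the sample size, and treats approximate gradients. Section~\ref{sec:examples} evaluates the sample size for two families of spectra.

\paragraph{Notation}
Vectors in the input space and matrices are bold, and hats mark sample estimates. Norms are Euclidean. The eigenvalues $\lambda_j(\cdot)$ of a symmetric matrix are listed in nonincreasing order. We write
\[
\eta(x)=x-1-\log x,\qquad h(t,\lambda)=t\,\eta(\lambda/t)=t\log(t/\lambda)-t+\lambda,
\]
with $\eta(0)=\infty$ and $h(0,0)=0$. Thus $e^{-h(t,\lambda)}$ is the Chernoff bound at level $t$ for a Poisson variable with mean $\lambda$.

\section{Active subspaces}
\label{sec:asm}

Let $\rho$ be a probability density with support $\sX\subseteq\mathbb{R}^m$, and let $f$ be a differentiable function with $\|\gf\|\le L$ on $\sX$. Set
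\begin{equation}
\mC=\int(\gf)(\gf)^T\rho\,d\vx,\qquad \lambda_j=\lambda_j(\mC).
\end{equation}
An active subspace is the span of a leading group of eigenvectors of $\mC$. Given independent draws $\vx_1,\dots,\vx_N$ from $\rho$, the Monte Carlo estimates are
\begin{equation}
\hmC=\frac1N\sum_{i=1}^N\gf(\vx_i)\,\gf(\vx_i)^T,\qquad \hlambda_j=\lambda_j(\hmC).
\end{equation}
The main theorem of Constantine and Gleich~\cite[Theorem 3.1]{CG} says that, for $0<\varepsilon\le1$,
\begin{equation}
\label{eq:CG}
\begin{aligned}
\Prob{\hlambda_k\ge(1+\varepsilon)\lambda_k}&\le(m-k+1)\exp\left(-N\lambda_k\varepsilon^2/(4L^2)\right),\\
\Prob{\hlambda_k\le(1-\varepsilon)\lambda_k}&\le k\exp\left(-N\lambda_k^2\varepsilon^2/(4\lambda_1L^2)\right).
\end{aligned}
\end{equation}

We write $\mathcal{F}$ for the class of all pairs $(f,\rho)$ with a given bound $L$ and a given spectrum $\lambda_1,\dots,\lambda_m$. Our lower bounds use the following members of $\mathcal F$. Take $b_j\in(0,L^2]$ with $\sum_j\lambda_j/b_j\le1$, and disjoint closed intervals $E_0,\dots,E_m\subset[-1,1]$. Let $x_1$ have a piecewise constant density that gives mass $\lambda_j/b_j$ to $E_j$ for $j\ge1$ and the remaining mass to $E_0$. Let the other inputs be independent and uniform on $[-1,1]$. Choose a smooth $f$ that equals $\sqrt{b_j}\,x_j$ near the slab $\{x_1\in E_j\}$ and vanishes near $\{x_1\in E_0\}$. Then $\hmC$ is diagonal, and its $j$th entry is $b_j/N$ times the number of samples in the $j$th slab. We call this the \emph{coordinate model} with weights $b_j$.

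\subsection{Related literature}

The closest earlier result is the eigenvalue Chernoff bound of Gittens and Tropp~\cite[Theorem 4.1]{GT}. In our setting it gives
\begin{equation}
\label{eq:GT}
\begin{aligned}
\Prob{\hlambda_k\ge t}&\le(m-k+1)\,e^{-Nh(t,\lambda_k)/L^2}&&(t>\lambda_k),\\
\Prob{\hlambda_k\le t}&\le k\,e^{-Nh(t,\lambda_k)/L^2}&&(0<t<\lambda_k),
\end{aligned}
\end{equation}
which already removes the ratio $\lambda_k/\lambda_1$ from \eqref{eq:CG}. Intrinsic dimension inequalities~\cite{Minsker,Tropp15,MR} replace the ambient dimension in upper tail bounds by a ratio of trace to norm. Holodnak, Ipsen, and Smith~\cite{HIS} and Lam, Zahm, Marzouk, and Willcox~\cite{Lam} applied them to active subspaces and bounded the spectral norm of $\hmC-\mC$. Huang~\cite{Huang} extended the Laplace transform method to sums of the $k$ largest or smallest eigenvalues. Relative bounds for individual eigenvalues are also known under other hypotheses, such as separation of the eigenvalues~\cite{JW} or control of the whitened vector~\cite{BS}.

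There are several earlier comparison theorems. Boedihardjo~\cite{Boed} showed that random multiples of the identity maximize the trace moments of a sum of independent positive semidefinite matrices under norm constraints. Tropp~\cite{Tropp26} compares the extreme eigenvalues of an independent sum with those of a Gaussian matrix. Akbas and Sra~\cite{AS} obtain small-ball estimates for a Gaussian matrix by comparing it with its diagonal part. We know of no earlier comparison between the distribution of the eigenvalue counting function and that of independent trials.

Our proof borrows some ideas. The use of barriers that move with the number of summands comes from Batson, Spielman, and Srivastava~\cite{BSS}. Convex families of interlacing characteristic polynomials are central to the work of Marcus, Spielman, and Srivastava~\cite{MSS}. Test functions whose symmetrizations are convex in the squared displacement go back to Eaton~\cite{Eaton}. Running a sample average backward in time and randomizing the sample size are classical devices.

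\section{Estimating the eigenvalues}
\label{sec:comp}

The main result assigns one independent trial to each true eigenvalue. A success represents a crossing of the threshold $t$.

\begin{theorem}
\label{thm:main}
Suppose $\|\gf\|\le L$ on $\sX$, and let $Nt\ge58L^2$. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli variables with means
\begin{equation}
\label{eq:q}
q_j=\min\left\{1,\ \exp\left(7-\Big(\frac{Nt}{L^2}-56\Big)\,\eta\Big(\frac{\lambda_j}{t}\Big)\right)\right\}.
\end{equation}
If $t>\lambda_k$, then
\begin{equation}
\label{eq:upper}
\Prob{\hlambda_k\ge t}\le2\,\mathbb{P}\bigg\{\sum_{j:\,\lambda_j<t}\xi_j\ \ge\ \#\{j\le k:\lambda_j<t\}\bigg\}.
\end{equation}
If $t<\lambda_k$, then
\begin{equation}
\label{eq:lower}
\Prob{\hlambda_k\le t}\le2\,\mathbb{P}\bigg\{\sum_{j:\,\lambda_j>t}\xi_j\ \ge\ \#\{j\ge k:\lambda_j>t\}\bigg\}.
\end{equation}
\end{theorem}

We deduce Theorem~\ref{thm:main} from a version with a Poisson number of samples, in which the factor two is absent. For an integer $r$ and any number $d$ of variables, put
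\[
F_r(\pi_1,\dots,\pi_d)=\sum_{U\subseteq\{1,\dots,d\},\ |U|\ge r}\ \prod_{j\in U}\pi_j\prod_{j\notin U}(1-\pi_j).
\]
On $[0,1]^d$ this is the probability of at least $r$ successes in independent trials with means $\pi_j$. The polynomial $F_r$ is symmetric and affine in each variable. Moreover, $\partial_jF_r\ge0$ whenever the variables other than $\pi_j$ lie in $[0,1]$.

\begin{theorem}
\label{thm:poisson}
Let $\vg_1,\vg_2,\dots$ be independent, identically distributed vectors in $\mathbb{R}^m$ with $\|\vg_i\|\le1$, and let $\lambda_j=\lambda_j(\E\,\vg_1\vg_1^T)$. Let $Z$ be an independent Poisson variable with mean $\nu>0$, and set $\mS=\sum_{i\le Z}\vg_i\vg_i^T$. For $T\ge58$ put $x_j=\nu\lambda_j/T$. Define $q_j^+=1$ if $x_j\ge1$ and $q_j^-=1$ if $x_j\le1$. In the remaining cases define $q_j^\pm=\min\{1,e^{7-(T-56)\eta(x_j)}\}$. Then, for every $r$,
\begin{align*}
\Prob{\#\{j:\lambda_j(\mS)\ge T\}\ge r}&\le F_r(q_1^+,\dots,q_m^+),\\
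\Prob{\#\{j:\lambda_j(\mS)\le T\}\ge r}&\le F_r(q_1^-,\dots,q_m^-).
\end{align*}
\end{theorem}

In the coordinate model with unit weights, these counts are exactly sums of independent Bernoulli variables. Their means are Poisson tail probabilities, with Chernoff bounds $e^{-T\eta(x_j)}$. The constants $7$ and $56$ are therefore the only change in passing from those bounds to an arbitrary distribution of gradients.

The idea of the proof is to start with a very large sample and delete points at random. The average deleted summand is a multiple of the current matrix, so it commutes with that matrix. We need an inequality for one deletion (Lemma~\ref{lem:delete}) and a family of test functions to which it applies (Lemma~\ref{lem:test}).

\subsection{Deleting one sample}

Call a convex function $\phi\ge0$ on an interval $J$ \emph{admissible} if, for each $c\in J$, both
\begin{equation}
\label{eq:adm}
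\phi(x)\phi(y)\quad\text{and}\quad\phi(x)+\phi(y)-\phi(x)\phi(y),\qquad x=c-\sqrt w,\quad y=c+\sqrt w,
\end{equation}
are convex functions of $w\ge0$ on the range where $x,y\in J$. We apply $\phi$ to a list of numbers entry by entry.

\begin{lemma}
\label{lem:delete}
Let $\phi$ be admissible on $J$. Let $s=(s_1,\dots,s_d)$ satisfy $s_j\in J$, $s_j-1\in J$, and $\phi(s_j)\le1$ for all $j$. Let $\|\vg\|\le1$, and let $y$ be the list of eigenvalues of $\operatorname{diag}(s)-\vg\vg^T$. Then, for every $r$,
\begin{equation}
\label{eq:delete}
F_r\big(\min\{1,\phi(y)\}\big)\le F_r(\phi(s))+\sum_{j=1}^dg_j^2\,\partial_jF_r(\phi(s))\,\big(\phi(s_j-1)-\phi(s_j)\big).
\end{equation}
\end{lemma}

\begin{proof}
By interlacing, all entries of $y$ but the smallest lie in $[\min s,\max s]$, where $\phi\le1$ by convexity. The smallest is at least $\min s-1$. So at most one entry of $\phi(y)$ exceeds one, and the left side of \eqref{eq:delete} is at most $F_r(\phi(y))$. We bound this last quantity.

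Put $a_j=g_j^2$ and $U=\{j:a_j>0\}$. A rotation within an eigenspace of $\operatorname{diag}(s)$ changes neither side of \eqref{eq:delete}, so we may assume that the $s_j$ with $j\in U$ are distinct. We use induction on $|U|$. For $|U|\le1$ the claim follows from $\partial_jF_r\ge0$ and the convexity of $\phi$.

Let $|U|\ge2$. The list $y$ consists of the $s_j$ with $j\notin U$ and the roots of
\[
Q_a(z)=\bigg(1+\sum_{j\in U}\frac{a_j}{z-s_j}\bigg)\prod_{j\in U}(z-s_j).
\]
By partial fractions, $a\mapsto Q_a$ is an affine bijection from $\mathbb{R}^U$ to the monic polynomials of degree $|U|$, and the sum of the roots determines $\sum_ja_j$. For the given $a$ the roots are simple: one lies below $\min_Us_j$, and one lies in each gap between consecutive $s_j$, $j\in U$. Write the two smallest as $c\pm\sqrt{w_0}$, so that $Q_a(z)=((z-c)^2-w_0)R(z)$. Define $a(w)$ by
\[
Q_{a(w)}(z)=\big((z-c)^2-w\big)R(z).
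\]
The map $w\mapsto a(w)$ is affine and nonconstant, and $\sum_ja_j(w)$ is constant. Hence $\{w:a(w)\ge0\}$ is a compact interval containing $w_0$, and at each endpoint some $a_j(w)$ vanishes. On this interval $a(w)$ is the list of squared entries of a vector of norm at most one. In particular, $c\pm\sqrt w$ are real and belong to $J$.

As $w$ varies, only the eigenvalues $c\pm\sqrt w$ move. The others lie in $[\min s,\max s]$, so their $\phi$-values are the means of $d-2$ independent trials. Let $Y$ be the number of successes in those trials, and write $\pi_\pm=\phi(c\pm\sqrt w)$. Then
\[
F_r(\phi(y))=\Prob{Y\ge r}+\Prob{Y=r-1}(\pi_-+\pi_+-\pi_-\pi_+)+\Prob{Y=r-2}\pi_-\pi_+ .
\]
This is convex in $w$ by admissibility, while the right side of \eqref{eq:delete} is affine in $w$. The inequality holds at both endpoints by induction, so it holds at $w_0$.
\end{proof}

\subsection{Test functions}

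Fix $\tau\ge2$ and $p\in(0,1)$. Put $s_0=\tau/p$ and $u_0=s_0-\tau$, and assume $u_0\ge56$. For $s>\tau$ let
\[
I(s)=\tau\log\frac{\tau}{sp}+(s-\tau)\log\frac{s-\tau}{s(1-p)}.
\]
This is the Chernoff exponent for $\tau$ successes in $s$ trials with mean $p$, and $I(s_0)=0$. We take $\alpha=7$ for the upper tail and $\alpha=0$ for the lower tail, and define
\begin{equation}
\label{eq:phi}
\phi(s)=\phi_p(s)=e^{7-I(s)}\Big(\frac{s-\tau-\alpha}{u_0}\Big)^{\alpha},\qquad s>\tau+\alpha.
\end{equation}
When $\alpha=7$ we set $\phi=0$ on $(-\infty,\tau+7]$, which gives a $C^4$ function on $\mathbb{R}$. In both cases $\phi(s_0)>1$.

\begin{lemma}
\label{lem:test}
If $\alpha=7$, then $\phi$ is nondecreasing on $(-\infty,s_0]$, equals one at a unique $b<s_0$, and is admissible on $J=(-\infty,b]$. If $\alpha=0$, then $\phi$ is decreasing on $[s_0,\infty)$, equals one at a unique $b>s_0+1$, and is admissible on $J=[b-1,\infty)$. In both cases,
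\begin{equation}
\label{eq:super}
-p\,\partial_p\phi_p(s)\ \ge\ s\big(\phi_p(s-1)-\phi_p(s)\big)\qquad\text{whenever }s,\ s-1\in J.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be Lebesgue measure on $[0,\tau]$ plus a point mass $\alpha$ at $\tau+\alpha$. For $s>\tau+\alpha$ write $u=s-\tau$, $\beta=1/(u-\alpha)$, and $v_0=-I'=\log(s(1-p)/u)$. The function $v_0$ is convex and decreasing, and it vanishes at $s_0$. We have
\[
v:=(\log\phi)'=v_0+\alpha\beta=\log(1-p)+\int\frac{d\omega(z)}{s-z}.
\]
This gives the monotonicity claims. Since $I(s)\to\infty$ as $s\to\infty$, the point $b$ exists on the stated side of $s_0$ in both cases. Put $\sigma_i=\int(s-z)^{-i}d\omega(z)$ and $\kappa=\sigma_2=-v'=\tau/(su)+\alpha\beta^2$. Then $\kappa$ is decreasing, $\sigma_{i+1}\le\beta\sigma_i$, and
\begin{equation}
\label{eq:derivs}
\phi''/\phi=v^2-\kappa,\qquad
\phi^{(4)}/\phi=v^4-6v^2\kappa+3\kappa^2+8v\sigma_3-6\sigma_4.
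\end{equation}

\emph{Step 1: proof of \eqref{eq:super}.}
If $s\le\tau+\alpha$, both sides vanish. Otherwise $\phi_p(s)$ is proportional, as a function of $p$, to $p^{\tau+\alpha}(1-p)^{s-\tau-\alpha}$. Therefore
\begin{equation}
\label{eq:dp}
-p\,\partial_p\phi_p(s)=\frac{sp-\tau-\alpha}{1-p}\,\phi_p(s),
\end{equation}
and \eqref{eq:super} is equivalent to $\phi(s-1)/\phi(s)\le(u-\alpha)/(s(1-p))$. This is trivial if $\phi(s-1)=0$. If not, log-concavity and $e^{-\alpha\beta}\le(1+\alpha\beta)^{-1}=(u-\alpha)/u$ give
\[
\frac{\phi(s-1)}{\phi(s)}\le e^{-v(s)}=\frac{u}{s(1-p)}\,e^{-\alpha\beta}\le\frac{u-\alpha}{s(1-p)}.
\]

\emph{Step 2: a criterion for admissibility.}
We claim that it suffices to verify the following on $J\cap(\tau+\alpha,\infty)$:
\begin{equation}
\label{eq:crit}
\beta^2\le\kappa\le v^2,\qquad\text{and}\qquad
\phi^{(4)}(s)\ge6\,\kappa(x)^2\phi(x)\phi(y)\quad\text{for }x\le s\le y.
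\end{equation}
These conditions imply $\phi''\ge0$ and $\phi^{(4)}\ge0$ on $J$. A symmetric $C^2$ function $W(x,y)$ is convex in the variable $w$ of \eqref{eq:adm} if $\mathcal DW\ge0$ for $x<y$, where
\[
\mathcal D=(\partial_y-\partial_x)^2-\frac{2}{y-x}(\partial_y-\partial_x).
\]
The error formula for the trapezoid rule gives
\begin{equation}
\label{eq:Dsum}
\mathcal D[\phi(x)+\phi(y)]=\frac1{y-x}\int_x^y(s-x)(y-s)\,\phi^{(4)}(s)\,ds\ \ge0.
\end{equation}
If $x\le\tau+\alpha$, then $\mathcal D[\phi(x)\phi(y)]=0$ and nothing more is needed. If $x>\tau+\alpha$, put $\Delta(z)=(x-z)^{-1}-(y-z)^{-1}$. Differentiation gives
\begin{equation}
\label{eq:Dprod}
\begin{aligned}
\frac{\mathcal D[\phi(x)\phi(y)]}{\phi(x)\phi(y)}
&=(v(x)-v(y))^2-\kappa(x)-\kappa(y)+2\,\frac{v(x)-v(y)}{y-x}\\
&=\Big(\int\Delta\,d\omega\Big)^2-\int\Delta^2\,d\omega.
\end{aligned}
\end{equation}
Let $z_*=\tau+\alpha$. For $z\le z_*$ we have
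\[
\Delta(z_*)\,\frac{(x-z_*)^2}{(x-z)^2}\le\Delta(z)\le\Delta(z_*).
\]
Hence $\int\Delta\,d\omega\ge\Delta(z_*)\kappa(x)/\beta(x)^2\ge\Delta(z_*)$, and \eqref{eq:Dprod} is nonnegative. Also $\int\Delta\,d\omega\le(y-x)\kappa(x)$. By \eqref{eq:crit} and \eqref{eq:Dsum},
\[
0\le\mathcal D[\phi(x)\phi(y)]\le(y-x)^2\kappa(x)^2\phi(x)\phi(y)\le\mathcal D[\phi(x)+\phi(y)],
\]
which proves the claim.

\emph{Step 3: the case $\alpha=7$.}
We first show that $v^2\ge7\kappa$ on $(\tau+7,b]$. Suppose that $v^2<7\kappa$ at some $s\in(\tau+7,s_0]$. Expand the square, cancel $49\beta^2$, and use $u\beta>1$ to get $v_0(uv_0+14)<7\tau/s$. With $\theta=1-u/u_0$ we have $v_0\ge1-e^{-v_0}=\theta\tau/s$, so
\[
\theta(uv_0+14)<7.
\]
In particular $\theta<1/2$, and so $u>28$. By the convexity of $v_0$,
\[
I(s)=\int_s^{s_0}v_0\le\frac{v_0(s)(u_0-u)}2=\frac{\theta uv_0}{2(1-\theta)}<\frac{7-14\theta}{2(1-\theta)}=7-\frac{7u_0}{2u}.
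\]
Since $e^{z/2}/z\ge e/2$ for $z>0$, it follows that
\[
\phi(s)^{1/7}>e^{u_0/(2u)}\,\frac u{u_0}\Big(1-\frac7u\Big)\ge\frac e2\cdot\frac34>1.
\]
Thus $s>b$, as required.

On $(\tau+7,b]$ we now have $v^2\ge7\kappa\ge49\beta^2$ and $v>0$. Hence $8v\sigma_3\ge6\sigma_4$, and \eqref{eq:derivs} gives $\phi^{(4)}\ge10\kappa^2\phi$. The function $\kappa^2\phi$ is increasing there, because its logarithmic derivative is $v-4\sigma_3/\kappa\ge v-4\beta>0$. Since $\phi(y)\le1$, condition \eqref{eq:crit} follows.

\emph{Step 4: the case $\alpha=0$.}
On $[s_0,\infty)$ we have $\kappa\le1/56$ and $\beta^2/\kappa=1/\tau+1/u\le1$. Furthermore $I(s)=\int_{s_0}^s|v|$ and $v(s)^2=2\int_{s_0}^s|v|\kappa$, so
\[
2\kappa I\le v^2\le I/28.
\]
Since $I(b)=7$, we have $|v|\le1/2$ on $[s_0,b]$. Therefore $b\ge s_0+14$, and on $J$ we have $I\ge13/2$, $\phi<2$, and $v^2\ge13\kappa$. Using $\sigma_3\le\kappa^{3/2}$ and $\sigma_4\le\kappa^2$ in \eqref{eq:derivs}, we find
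\[
\phi^{(4)}/\phi\ge v^4\Big(1-\frac6{13}-\frac8{13^{3/2}}-\frac3{169}\Big)\ge\frac{v^4}3.
\]
On $J$ the function $|v|$ increases and $\phi$ decreases. So for $x\le s\le y$ we get $\phi^{(4)}(s)\ge v(x)^4\phi(y)/3\ge56\,\kappa(x)^2\phi(y)$. Since $\phi(x)<2$, condition \eqref{eq:crit} follows.
\end{proof}

\subsection{Proof of the comparison}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $\tau=T-56$. For $\mu\ge\nu$ put $p=\tau\nu/(T\mu)$, so that $s_0=T\mu/\nu$ and $u_0\ge56$. For the first inequality take $\alpha=7$, and let $\pi_\mu=\min\{1,\phi_p\}$ to the left of $s_0$ and $\pi_\mu=1$ elsewhere. For the second take $\alpha=0$, and let $\pi_\mu=\min\{1,\phi_p\}$ to the right of $s_0$ and $\pi_\mu=1$ elsewhere. The function $\pi_\mu$ is nondecreasing in the first case and nonincreasing in the second. Define
\[
\Psi_\mu(\mS)=F_r\big(\pi_\mu(\lambda_1(\mS)),\dots,\pi_\mu(\lambda_m(\mS))\big),\qquad H(\mu)=\E_\mu\Psi_\mu(\mS),
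\]
where $\E_\mu$ indicates that $Z$ has mean $\mu$. At $\mu=\nu$ we have $s_0=T$, so the probability to be bounded is at most $H(\nu)$. We show that $H$ is nondecreasing and then let $\mu\to\infty$.

Call $s$ \emph{live} if $\pi_\mu(s)<1$. Because $\phi_p(s_0)>1$, near any point $(\mu,s)$ the function $\pi_\mu(s)$ is either identically one or equal to $\min\{1,\phi_p(s)\}$. By \eqref{eq:dp}, it is Lipschitz on compact $\mu$-intervals, with constant $O(1+s)$ for $s\ge0$. For fixed $s$, the equation $\phi_p(s)=1$ has at most two solutions $p$. Away from them, $\mu\,\partial_\mu\pi_\mu(s)$ equals $-p\,\partial_p\phi_p(s)$ if $s$ is live and zero otherwise. The eigenvalues of $\mS$ are at most $Z$, so $H$ is locally absolutely continuous. The Poisson weights $P_\mu(n)$ satisfy $\mu\,\partial_\mu P_\mu(n)=nP_\mu(n)-(n+1)P_\mu(n+1)$. By Fubini's theorem and exchangeability, for almost every $\mu$,
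\begin{equation}
\label{eq:Hprime}
\mu H'(\mu)=\E_\mu\bigg[\mu\,\partial_\mu\Psi_\mu(\mS)-\sum_{i\le Z}\Big(\Psi_\mu(\mS-\vg_i\vg_i^T)-\Psi_\mu(\mS)\Big)\bigg].
\end{equation}

Fix a realization of $\mS$, with eigenvalues $s_j$ and orthonormal eigenvectors $\vw_j$, and suppose that $d$ eigenvalues are live. Each live $s_j$ satisfies $s_j,s_j-1\in J$. Let $y_1\ge\dots\ge y_d$ be the eigenvalues of the compression of $\mS-\vg_i\vg_i^T$ to the span of the live eigenvectors. They lie in $J$, where $\pi_\mu=\min\{1,\phi_p\}$. Cauchy's interlacing theorem gives
\[
\lambda_{m-d+j}(\mS-\vg_i\vg_i^T)\le y_j\le\lambda_j(\mS-\vg_i\vg_i^T).
\]
Use the left inequality when $\pi_\mu$ is nondecreasing and the right one when it is nonincreasing. Bound $\pi_\mu$ by one at the other $m-d$ eigenvalues. This yields
\[
\Psi_\mu(\mS-\vg_i\vg_i^T)\le F_{r-(m-d)}\big(\min\{1,\phi_p(y)\}\big).
\]
Also, $\Psi_\mu(\mS)$ is the value of $F_{r-(m-d)}$ at the numbers $\phi_p(s_j)$ with $s_j$ live. Write $c_j\ge0$ for the partial derivatives at that point. Lemmas~\ref{lem:delete} and~\ref{lem:test} give
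\[
\Psi_\mu(\mS-\vg_i\vg_i^T)-\Psi_\mu(\mS)\le\sum_{s_j\text{ live}}c_j\,(\vw_j^T\vg_i)^2\big(\phi_p(s_j-1)-\phi_p(s_j)\big).
\]
Now sum over $i$ and use $\sum_i(\vw_j^T\vg_i)^2=s_j$. The expression in brackets in \eqref{eq:Hprime} is at least
\[
\sum_{s_j\text{ live}}c_j\Big(-p\,\partial_p\phi_p(s_j)-s_j\big(\phi_p(s_j-1)-\phi_p(s_j)\big)\Big),
\]
which is nonnegative by \eqref{eq:super}. Hence $H$ is nondecreasing.

Finally, realize $Z$ as a unit-rate Poisson process at time $\mu$. As $\mu\to\infty$, we have $p\to0$ and, by the law of large numbers, $ps_j\to\tau x_j$ almost surely. If $x_j>0$, this implies $s_j/s_0\to x_j$ and $I(s_j)\to\tau\eta(x_j)$. The last factor in \eqref{eq:phi} is at most one wherever it is used, so $\limsup\pi_\mu(s_j)\le q_j^\pm$. If $x_j=0$, then $s_j=0$ almost surely and the same conclusion holds. Fatou's lemma and the monotonicity of $F_r$ give $H(\nu)\le\limsup H(\mu)\le F_r(q_1^\pm,\dots,q_m^\pm)$.
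\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:poisson} to $\vg_i=\gf(\vx_i)/L$ with $\nu=N$ and $T=Nt/L^2$. A Poisson variable with integer mean $N$ has median $N$~\cite{Choi}, and adding summands cannot decrease an eigenvalue. Since $Z$ is independent of the samples,
\[
\tfrac12\Prob{\hlambda_k\ge t}\le\Prob{\hlambda_k\ge t,\ Z\ge N}\le\Prob{\lambda_k(\mS)\ge T}\le F_k(q_1^+,\dots,q_m^+).
\]
The trials with $\lambda_j\ge t$ succeed with certainty, and removing them gives \eqref{eq:upper}. The same argument with $Z\le N$ and $F_{m-k+1}(q_1^-,\dots,q_m^-)$ gives \eqref{eq:lower}.
\end{proof}

\subsection{Tail bounds and the error exponent}

The following form of Theorem~\ref{thm:main} is easy to compare with \eqref{eq:CG} and \eqref{eq:GT}.

\begin{corollary}
\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align*}
\Prob{\hlambda_k\ge t}&\le\frac2{r!}\Big(\sum_{j>k-r}q_j\Big)^r&&\text{if }1\le r\le k\text{ and }\lambda_{k-r+1}<t,\\
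\Prob{\hlambda_k\le t}&\le\frac2{r!}\Big(\sum_{j<k+r}q_j\Big)^r&&\text{if }1\le r\le m-k+1\text{ and }\lambda_{k+r-1}>t.
\end{align*}
\end{corollary}

\begin{proof}
The event on the right of \eqref{eq:upper} requires at least $r$ successes among the indices $j>k-r$. Take a union bound over the $r$-element subsets of these indices. The lower tail is treated in the same way.
\end{proof}

For $\lambda_k/4\le t\le2\lambda_k$, the choice $r=1$ recovers \eqref{eq:GT} up to a universal prefactor. Larger values of $r$ raise the tail probability to a power. The next result shows that the comparison with independent trials loses nothing in the exponent.

\begin{theorem}
\label{thm:exponent}
Let $\lambda_k>0$ and $\tr\mC<L^2$. Put $p_j=\lambda_j/L^2$ and $p_0=1-\sum_{j\ge1}p_j$.
\begin{itemize}
\item If $\lambda_k<t<L^2/k$, let $\mathcal E_N=\{\hlambda_k\ge t\}$ and $\tilde p_j=\max\{\gamma p_j,t/L^2\}$ for $1\le j\le k$.
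\item If $0<t<\lambda_k$, let $\mathcal E_N=\{\hlambda_k\le t\}$ and $\tilde p_j=\min\{\gamma p_j,t/L^2\}$ for $k\le j\le m$.
\end{itemize}
Set $\tilde p_j=\gamma p_j$ for the other $j\in\{0,\dots,m\}$, where $\gamma>0$ is determined by $\sum_j\tilde p_j=1$. Then
\[
\lim_{N\to\infty}-\frac1N\log\ \sup_{\mathcal F}\ \mathbb P(\mathcal E_N)=\mathcal I:=\sum_{j=0}^m\tilde p_j\log\frac{\tilde p_j}{p_j}.
\]
\end{theorem}

\begin{proof}
Scale so that $L=1$. The sum $\sum_j\tilde p_j$ is continuous, strictly increasing, and unbounded in $\gamma$, and it is less than one at $\gamma=0$. So $\gamma$ is well defined.

Apply Theorem~\ref{thm:poisson} with $\nu=\gamma N$ and $T=Nt$. Since $q_j^+$ is nonincreasing in $j$ and $q_j^-$ is nondecreasing, we have $F_k(q^+)\le2^m\prod_{j\le k}q_j^+$ and $F_{m-k+1}(q^-)\le2^m\prod_{j\ge k}q_j^-$. In either case, uniformly over $\mathcal F$ as $N\to\infty$,
\[
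\Prob{Z=N}\,\mathbb P(\mathcal E_N)\le O(1)\exp\Big(-N\sum_{j=0}^mh(\tilde p_j,\gamma p_j)\Big)=O(1)\,e^{-N(\mathcal I+\eta(\gamma))}.
\]
Stirling's formula gives $\Prob{Z=N}\ge e^{-N\eta(\gamma)}/(e\sqrt N)$, so $\mathbb P(\mathcal E_N)=O(\sqrt N\,e^{-N\mathcal I})$.

For the reverse inequality use the coordinate model with unit weights. For $j\ge1$, round $N\tilde p_j$ up in the first case and down in the second, and assign the remaining samples to slab $0$. This is possible for large $N$ because $\tilde p_0>0$. These counts imply $\mathcal E_N$, and their multinomial probability is $e^{-N\mathcal I+o(N)}$.
\end{proof}

For the upper tail, Theorem~\ref{thm:main} shows that $\mathcal I\ge L^{-2}\sum_{j\le k:\,\lambda_j<t}h(t,\lambda_j)$. The exponent in \eqref{eq:GT} is the single term $j=k$ of this sum. The same remark applies to the lower tail.

\subsection{The number of samples}

Fix $k$ with $\lambda_k>0$. Let $N^*(\varepsilon,\delta)$ be the least positive integer such that
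\[
\Prob{|\hlambda_k-\lambda_k|\ge\varepsilon\lambda_k}\le\delta\qquad\text{for all }N\ge N^*(\varepsilon,\delta)\text{ and all }(f,\rho)\in\mathcal F.
\]
We count the eigenvalues close to $\lambda_k$ on each side by
\[
r_+=\#\{j\le k:\lambda_j\le(1+\varepsilon/2)\lambda_k\},\qquad
r_-=\#\{j\ge k:\lambda_j\ge(1-\varepsilon/2)\lambda_k\}.
\]
Put $N_0=L^2/(\lambda_k\varepsilon^2)$, the usual sample size for one scalar mean $\lambda_k$ with values in $[0,L^2]$. Put $d_j=1/N_0+h(\lambda_k,\lambda_j)/L^2$. With empty maxima omitted, define
\begin{equation}
\label{eq:M}
M=\max\left\{\frac{N_0\log(1/\delta)}{\min\{r_+,r_-\}},\ \ \max_{j>k}\frac1{d_j}\log\Big(1+\frac{j-k}{r_+}\Big),\ \ \max_{j<k}\frac1{d_j}\log\Big(1+\frac{k-j}{r_-}\Big)\right\}.
\end{equation}

\begin{theorem}
\label{thm:N}
There is a universal constant $K$ such that, for every spectrum, $0<\varepsilon\le1/2$, and $0<\delta\le1/4$,
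\[
N^*(\varepsilon,\delta)\le K(N_0+M).
\]
Conversely, if $\tr\mC\le L^2/K$ and $M\ge KN_0$, then $N^*(\varepsilon/8,\delta)\ge M/K$.
\end{theorem}

The converse needs some condition on the trace. For instance, if $\lambda_1=L^2$, then $\hmC=\mC$ after one sample.

\begin{proof}
Scale so that $L=1$, and let $|t-\lambda_k|\le\varepsilon\lambda_k$. Up to universal factors, $h(t,\lambda)$ equals $\lambda_k\log(\lambda_k/\lambda)$ for $\lambda\le\lambda_k/4$, equals $(t-\lambda)^2/\lambda_k$ for $\lambda_k/4\le\lambda\le2\lambda_k$, and equals $\lambda$ for $\lambda\ge2\lambda_k$. Hence there is a universal $A\ge1$ such that
\begin{equation}
\label{eq:hfacts}
\begin{aligned}
h(t,\lambda_j)&\le Ad_j&&\text{for all }j,\\
h(t,\lambda_j)&\le A/N_0&&\text{if }|\lambda_j-\lambda_k|\le\varepsilon\lambda_k,\\
h(t,\lambda_j)&\ge d_j/A&&\text{if }|\lambda_j-t|\ge\varepsilon\lambda_k/4.
\end{aligned}
\end{equation}
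If $w\ge4M$, then $wd_j\ge2Md_j+w/(2N_0)$. Together with \eqref{eq:M} and $\sum_{i\ge1}(1+i/r)^{-2}\le r$, this gives
\begin{equation}
\label{eq:sums}
\sum_{j>k}e^{-wd_j}\le r_+e^{-w/(2N_0)},\qquad\sum_{j<k}e^{-wd_j}\le r_-e^{-w/(2N_0)}.
\end{equation}

\emph{Sufficiency.}
Let $N$ be at least a large universal multiple of $N_0+M$. Put $t=(1+\varepsilon)\lambda_k$ and $w=N/(2A)$. Then $Nt-56\ge Nt/2$, so \eqref{eq:hfacts} gives $q_j\le e^{7-wd_j}$ for $j>k-r_+$. By \eqref{eq:sums}, these $q_j$ sum to at most $2r_+e^{7-w/(2N_0)}$. Corollary~\ref{cor:closed} and $r!\ge(r/e)^r$ yield
\[
\Prob{\hlambda_k\ge t}\le2\big(2e^{8-w/(2N_0)}\big)^{r_+}\le\delta/2,
\]
because $w/(2N_0)\ge11+\log(1/\delta)/r_+$. The lower tail follows in the same way, with $t=(1-\varepsilon)\lambda_k$ and $r_-$.

\emph{Necessity.}
Suppose first that the maximum in \eqref{eq:M} is attained by a term with $r_+$ in its denominator. Put $\nu=M/(12A)$, $t=(1+\varepsilon/4)\lambda_k$, and $U=\{1,\dots,k-r_+\}$. We take $K$ large in terms of $A$, so $\nu/N_0\ge K/(12A)$ is also large. Use the coordinate model with $b_j=1/K$ for $j\in U$ and $b_j=1$ otherwise. The trace condition permits these weights.

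Draw a Poisson number $Z$ of samples with mean $\nu$. The sum of the gradient outer products is diagonal with independent entries $s_j$, where $s_j/b_j$ is Poisson with mean $\nu\lambda_j/b_j$. The counts
\[
G=\#\{j\notin U:s_j\ge\nu t\},\qquad D=\#\{j\in U:s_j<\nu t\}
\]
are independent. On the event $\mathcal E=\{G\ge r_++D\}$, at least $k$ entries reach $\nu t$.

If $P'(B)\ge1/2$ for an event $B$, the data processing inequality for relative entropy gives $P(B)\ge\frac14e^{-2\,\mathrm{KL}(P'\|P)}$. Let $P'$ be the Poisson law with mean $\nu(1+\varepsilon)\lambda_k$. It gives mass at least $1/2$ to $[\nu t,\infty)$ by Chebyshev's inequality. So for $j\notin U$,
\[
\Prob{s_j\ge\nu t}\ge\tfrac14e^{-2\nu h((1+\varepsilon)\lambda_k,\lambda_j)}\ge e^{-3A\nu d_j}.
\]
Call an index \emph{close} if $|\lambda_j-\lambda_k|\le\varepsilon\lambda_k/2$. There are $r_++r_--1$ close indices, and none is in $U$. For each of them, \eqref{eq:hfacts} shows that the probability above is at least $\vartheta=e^{-3A\nu/N_0}$. In particular $\E G\ge r_-\vartheta$. The scalar Chernoff bound, \eqref{eq:hfacts}, and \eqref{eq:sums} give
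\[
\E D\le\sum_{j<k}e^{-K\nu d_j/A}\le r_-e^{-K\nu/(2AN_0)}\le\frac{r_-\vartheta}{100}\le\frac{\min\{r_-,\E G\}}{100}.
\]

If $\E G\ge20r_+$, then $\Prob{G<\E G/2}\le1/5$ by Chebyshev's inequality and $\Prob{D\ge\E G/10}\le1/10$ by Markov's inequality. Hence $\mathbb P(\mathcal E)\ge0.7$.

Suppose instead that $\E G<20r_+$. Then $M=N_0\log(1/\delta)/r_+$. Otherwise $x:=Md_j=\log(1+(j-k)/r_+)$ for some $j>k$, with $x\ge K$. Since $d_i\le d_j$ for $k<i\le j$, this would give $\E G\ge r_+(e^x-1)e^{-x/4}\ge20r_+$. It follows that $\vartheta^{2r_+}=\sqrt\delta$. With $r=\min\{r_+,r_-\}$ we have $\E D\le r/5$, so $\Prob{D\le r-1}\ge0.8$. Requiring $r_++r-1$ specified close indices to reach $\nu t$ gives $\mathbb P(\mathcal E)\ge0.8\,\vartheta^{2r_+}$.

It remains to fix the number of samples. Since $r_\pm\lambda_k\le2\tr\mC\le2/K$, we have $\varepsilon^2\nu\ge Kr_\pm\nu/(2N_0)$. Therefore
\[
\Prob{|Z-\nu|>\varepsilon\nu/16}\le2e^{-\varepsilon^2\nu/768}\le\vartheta^{2r_+}/10.
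\]
So $\mathcal E\cap\{|Z-\nu|\le\varepsilon\nu/16\}$ has probability at least $0.6$ in the first case and at least $0.7\sqrt\delta$ in the second. Both numbers exceed $\delta$. On this event, the estimate from $Z$ samples satisfies $\hlambda_k\ge\nu t/Z\ge(1+\varepsilon/8)\lambda_k$. Conditioning on $Z$, we find an integer $N\ge\nu/2$ at which the failure probability exceeds $\delta$. Hence $N^*(\varepsilon/8,\delta)\ge\nu/2\ge M/K$.

If the maximum in \eqref{eq:M} is attained by a term with $r_-$, take $t=(1-\varepsilon/4)\lambda_k$ and $U=\{k+r_-,\dots,m\}$. Let $G$ count the $j\notin U$ with $s_j\le\nu t$, and let $D$ count the $j\in U$ with $s_j>\nu t$. Then $G\ge r_-+D$ forces at least $m-k+1$ entries to be at most $\nu t$. Every estimate above holds with $r_+$ and $r_-$ exchanged, the indices on the two sides of $k$ exchanged, and $1-\varepsilon$ in place of $1+\varepsilon$. The conclusion is now $\hlambda_k\le(1-\varepsilon/8)\lambda_k$.
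\end{proof}

\subsection{Approximate gradients}

Suppose that each gradient is computed with an error of norm at most $\zeta$, and let $\hat\theta_k$ be the resulting eigenvalue estimates. The $m\times N$ matrices of exact and computed gradients, scaled by $N^{-1/2}$, differ by at most $\zeta$ in spectral norm. The standard perturbation bound for singular values gives $|\hat\theta_k^{1/2}-\hlambda_k^{1/2}|\le\zeta$. Our upper bounds therefore carry over. In particular, for $N\ge K(N_0+M)$, with probability at least $1-\delta$,
\[
|\hat\theta_k-\lambda_k|\le\varepsilon\lambda_k+2\zeta\sqrt{(1+\varepsilon)\lambda_k}+\zeta^2.
\]

\section{Examples}
\label{sec:examples}

We evaluate Theorem~\ref{thm:N} for (i) a polynomially decaying spectrum and (ii) a flat spectrum. The comparisons concern orders of magnitude. The constants in \eqref{eq:q} are not optimized, and for small $m$ and moderate $N$ the bound \eqref{eq:GT} can be numerically smaller.

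\subsection{Polynomial decay}

Let $\lambda_j=\lambda_1j^{-a}$ with $a>0$, and let $m\ge2k$. There is a $c\in(0,1]$, depending only on $a$, such that $r_\pm\ge c(1+\varepsilon k)$ and $\eta(\lambda_j/\lambda_k)\ge c\min\{x,x^2\}$, where $x=|\log(j/k)|$. Since $|j-k|\le k(e^x-1)$ and $\varepsilon^2+\min\{x,x^2\}\ge\varepsilon x$,
\[
\log\Big(1+\frac{|j-k|}{r_\pm}\Big)\le\log\Big(1+\frac{e^x-1}{c\varepsilon}\Big)\le\frac{x}{c\varepsilon},\qquad d_j\ge\frac{c\,\varepsilon x\lambda_k}{L^2}.
\]
The last two terms of \eqref{eq:M} are thus at most $N_0/c^2$. With $K_a$ depending only on $a$, we obtain
\begin{equation}
\label{eq:poly}
N^*(\varepsilon,\delta)\le K_a\,N_0\Big(1+\frac{\log(1/\delta)}{1+\varepsilon k}\Big).
\end{equation}
The table lists the order of the sufficient sample size from each bound.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Bound&Samples divided by $N_0=L^2/(\lambda_k\varepsilon^2)$\\
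\hline
Constantine--Gleich \eqref{eq:CG}&$k^a\log(k/\delta)+\log(m/\delta)$\\
Gittens--Tropp \eqref{eq:GT}&$\log(m/\delta)$\\
\eqref{eq:GT} with intrinsic dimension, $a>1$&$\log(k/\delta)$\\
Theorem~\ref{thm:N}&$1+\log(1/\delta)/(1+\varepsilon k)$\\
\hline
\end{tabular}
\end{center}
Thus $O(N_0)$ samples already give a failure probability that is exponentially small in $\varepsilon k$. If $a\ge1$, then $j^a/(1+\varepsilon j)$ increases with $j$. In that case \eqref{eq:poly}, with $\delta/k$ in place of $\delta$, controls the first $k$ eigenvalues simultaneously.

\subsection{A flat spectrum}

Let $\lambda_1=\dots=\lambda_m$ and $k\le m/2$. Then $r_+=k$, $r_-=m-k+1$, and $d_j=1/N_0$. Up to universal factors,
\[
N_0+M\ \asymp\ N_0\Big(\log\frac mk+\frac{\log(1/\delta)}k\Big).
\]
When $m\lambda_1\le L^2/K$, the converse in Theorem~\ref{thm:N} shows that the factor $\log m$ is necessary for the largest eigenvalue. It falls to a constant when $k$ is proportional to $m$.

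\section{Summary and conclusions}

We studied Monte Carlo estimates of the eigenvalues that determine an active subspace, assuming only a bound on the gradient. The number of estimates beyond a threshold can be bounded as if each true eigenvalue crossed independently, with essentially its own scalar Chernoff probability. The proof combines a convexity property of characteristic polynomials under rank-one updates with the random deletion of samples.

Two consequences follow. First, the worst-case error probability of each eigenvalue has the same exponent as in the multinomial model with the same spectrum. Second, the number of samples is governed by \eqref{eq:M}, which identifies the spectra that require a dimensional logarithm. The matching lower bound assumes $\tr\mC\le L^2/K$, and it does not decide whether the additive term $N_0$ is needed for a given spectrum.

\begin{thebibliography}{99}

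\bibitem{AS} E.~Akbas and S.~Sra, \emph{A proof of the matrix Spencer conjecture}, arXiv:2608.28816, 2026.

\bibitem{BS} D.~Barzilai and O.~Shamir, \emph{Simple relative deviation bounds for covariance and Gram matrices}, arXiv:2410.05754, 2024.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.

\bibitem{Boed} M.~T. Boedihardjo, \emph{Maximum moments of sum of independent random matrices}, arXiv:1510.01623, 2015.

\bibitem{Choi} K.~P. Choi, \emph{On the medians of gamma distributions and an equation of Ramanujan}, Proc. Amer. Math. Soc., 121 (1994), pp.~245--251.

\bibitem{CDW} P.~G. Constantine, E.~Dow, and Q.~Wang, \emph{Active subspace methods in theory and practice: Applications to kriging surfaces}, SIAM J. Sci. Comput., 36 (2014), pp.~A1500--A1524.

\bibitem{CG} P.~G. Constantine and D.~F. Gleich, \emph{Computing active subspaces with Monte Carlo}, arXiv:1408.0545, 2014.

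\bibitem{Eaton} M.~L. Eaton, \emph{A note on symmetric Bernoulli random variables}, Ann. Math. Statist., 41 (1970), pp.~1223--1226.

\bibitem{GT} A.~Gittens and J.~A. Tropp, \emph{Tail bounds for all eigenvalues of a sum of random matrices}, arXiv:1104.4513, 2011.

\bibitem{HIS} J.~T. Holodnak, I.~C.~F. Ipsen, and R.~C. Smith, \emph{A probabilistic subspace bound with application to active subspaces}, arXiv:1801.00682, 2018.

\bibitem{Huang} D.~Huang, \emph{A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices}, arXiv:1808.05550, 2018.

\bibitem{JW} M.~Jirak and M.~Wahl, \emph{Relative perturbation bounds with applications to empirical covariance operators}, arXiv:1802.02869, 2018.

\bibitem{Lam} R.~Lam, O.~Zahm, Y.~Marzouk, and K.~Willcox, \emph{Multifidelity dimension reduction via active subspaces}, arXiv:1809.05567, 2018.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math., 182 (2015), pp.~327--350.

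\bibitem{MR} D.~Martinez-Taboada and A.~Ramdas, \emph{Intrinsic dimension concentration inequalities for self-adjoint operators}, arXiv:2602.13465, 2026.

\bibitem{Minsker} S.~Minsker, \emph{On some extensions of Bernstein's inequality for self-adjoint operators}, Statist. Probab. Lett., 127 (2017), pp.~111--119.

\bibitem{Tropp15} J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn., 8 (2015), pp.~1--230.

\bibitem{Tropp26} J.~A. Tropp, \emph{Comparison theorems for the extreme eigenvalues of a random symmetric matrix}, arXiv:2603.04365, 2026.

\end{thebibliography}

\end{document}
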